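# A sharp high-gain threshold for synchronized free recall in an abstract working memory model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Villani, Jafarian, Lansner and Johansson proved that a complete network of $N$ hypercolumns, each with two minicolumns, synchronizes when its coupling $\omega$ lies in a narrow window above $g_a/\tau$. We determine how far below this window synchronized recall survives at high gain, that is, for large $g_a$ with $N$, $\tau$ and $\omega/g_a$ fixed. We assume that the duration $T$ of one recall is large and that $(N-1)\omega/g_a$ is at most a constant less than one. The threshold is then $\ln N=T-\delta_*+o(1)$, where $\delta_*<1.6$ is explicit. In smaller networks, every solution that keeps recalling a pattern synchronizes. In larger networks, there is an open set of initial states from which one hypercolumn runs ahead of the others forever. For large $N$ and $\tau\ge(\ln N)^2$, the known coupling bound can thus be lowered at high gain, for recalling solutions, by a factor asymptotic to $2N/\ln N$ and by no more. We also construct nonsynchronous periodic solutions at high gain for every $N\ge3$ and $\tau>1$.

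## I. Introduction

In modular attractor models of working memory, an item is stored as a choice of one minicolumn in each hypercolumn. Adaptation makes the stored items reappear in turn, which models free recall [2]. A clean recall requires the hypercolumns to change item together.

Villani et al. [1] studied this question for two minicolumns and homogeneous all-to-all coupling. They proved synchronization for $g_a/\tau<\omega<g_a/(\tau-1)$, where $g_a$ and $\tau$ are the gain and the time constant of adaptation. Li et al. [3] treated Hopf bifurcation and global stability of the rest state for more general weights, and Jafarian et al. [4] gave sufficient conditions for cluster synchronization with several patterns. We know of no earlier lower bound on the coupling that the network of [1] needs in order to synchronize.

The condition of [1] does not improve with $N$, although each hypercolumn has $N-1$ inputs. One might expect a total coupling $(N-1)\omega$ of order $g_a/\tau$ to suffice. This paper shows that a further logarithm is needed. For large $N$, $\tau\ge(\ln N)^2$ and high gain, the threshold for synchronization of recalling solutions is

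$$
\omega=\frac{g_a}{\tau-1}\cdot\frac{\ln N-0.406\ldots+o(1)}{2(N-1)} .
$$

Corollary 1 gives the precise range of this statement. The logarithm comes from a competition. A hypercolumn that switches early pulls on the others with the weight of one unit. Its lead is enlarged by the fading trace of the previous item, which has total weight about $Ne^{-T}$.

Several of our tools are borrowed. The square-wave construction of relay oscillations is classical [5]. Synchronization through shifts of a switching threshold goes back to Somers and Kopell [6]. That stability of synchrony can depend on the order of threshold crossings was shown by Timme and Wolf [7] for pulse coupling, and by Coombes et al. [8] for Heaviside neural masses. States with one detached unit are known as solitary states [9]. Our contribution is the threshold, with matching bounds for the smooth model.

Section II sets up the problem, Section III proves the results, and Section IV concludes.

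## II. Problem formulation

For $i=1,\dots,N$ and $j=1,2$, the model of [1] is

$$
\dot s_{ij}=-s_{ij}-a_{ij}+\omega\sum_{k\ne i}\big(o_{kj}-\tfrac12\big),\qquad
\tau\dot a_{ij}=g_ao_{ij}-a_{ij},\qquad
o_{ij}=\frac{e^{s_{ij}}}{e^{s_{i1}}+e^{s_{i2}}},
$$

with $\omega,g_a>0$ and $\tau>1$. The sums $s_{i1}+s_{i2}$ and $a_{i1}+a_{i2}$ converge to constants independent of $i$. The differences $d_i=s_{i1}-s_{i2}$ and $e_i=a_{i1}-a_{i2}$ satisfy

$$
\dot d_i=-d_i-e_i+\omega\sum_{k\ne i}u_k,\qquad \tau\dot e_i=g_au_i-e_i,\qquad u_i=\tanh(d_i/2).\tag{1}
$$

A solution *synchronizes* if $d_i-d_k\to0$ and $e_i-e_k\to0$ for all $i,k$. A bar denotes the average over $i$, so the two stored patterns correspond to $\bar u=\pm1$. A solution is *recalling* if $\limsup_{t\to\infty}|\bar u(t)|\ge1/2$.

We use the parameters

$$
\alpha=\frac1\tau,\quad \gamma=\frac{(\tau-1)\omega}{g_a},\quad J=(N-1)\gamma,\quad Y=1+J,\quad \theta=\frac Y\tau,\quad \nu=1-\theta .
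$$

A statement holds *at high gain* if, for the given $N,\tau,\gamma$, it holds for all sufficiently large $g_a$.

The inequality $\theta<1$ is equivalent to $(N-1)\omega<g_a$. In this case, put

$$
T=\tau\ln\frac{1+\theta}{1-\theta}\ge2Y,\qquad \chi(z)=(1+\theta)z-2(1-e^{-z}).
$$

The function $\chi$ is strictly convex, with $\chi(0)=0$ and $\chi'(0)=-\nu$. Let $\delta_*=\delta_*(\theta)$ be its positive zero. It decreases with $\theta$, and $\delta_*(0)=1.5936\ldots$

## III. Analysis

We start with an elementary extension of Proposition 1 of [1], valid at every gain. It covers all $\gamma\ge1/2$.

**Proposition 1.** *If $\omega>g_a/(2\tau-1)$, every solution synchronizes exponentially.*

*Proof.* Let $D=d_i-d_k$, $E=e_i-e_k$, $U=u_i-u_k$, $\varrho=\omega\tau/g_a$ and $Z=D+\varrho E$. Then

$$
\dot Z=-Z+mE,\qquad \dot E=\alpha(g_aU-E),\qquad m=\varrho(1-\alpha)-1 .
$$

The hypothesis gives $|m|<\varrho$. Where $|Z|\ge\varrho|E|$, the quantity $|Z|$ decays at relative rate at least $1-|m|/\varrho$. Where $\varrho|E|\ge|Z|$, we have $DE\le0$ and hence $UE\le0$, so $|E|$ decays at relative rate at least $\alpha$. Thus $\max(|Z|,\varrho|E|)$ decays exponentially. ∎

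### A. The relay limit and an exact nonsynchronous orbit

Put $d_i=g_ax_i/(\tau-1)$, $e_i=\alpha g_ay_i$ and $b=g_a/(2\tau-2)$. Consider

$$
\dot p_i=u_i-p_i,\qquad \dot y_i=u_i-\alpha y_i,\qquad x_i=p_i+\gamma\sum_{k\ne i}p_k-y_i,\qquad u_i=\tanh(bx_i).\tag{2}
$$

Differentiation gives

$$
\dot x_i=-x_i-(1-\alpha)y_i+\gamma\sum_{k\ne i}u_k .\tag{3}
$$

So solutions of (2) give solutions of (1), and for $\gamma<1$ the two systems are linearly equivalent. Both are invariant under a change of sign of the state.

A *relay solution* is an absolutely continuous solution of (2) with the last equation replaced by $u_i=\operatorname{sign}x_i$. Any measurable value in $[-1,1]$ is allowed where $x_i=0$. We use the following *compactness principle*: if $b_n\to\infty$, any locally uniformly bounded sequence of solutions of (2) has a subsequence converging locally uniformly to a relay solution. This follows from the Arzelà–Ascoli theorem and weak-\* compactness of the outputs $u_i$.

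**Proposition 2.** *Let $N\ge3$, $\tau>1$ and*

$$
Y_N=\frac{N}{N-2}\,\tau\tanh\frac{\ln(N-1)}{2\tau}.
$$

*If $Y>Y_N$ is sufficiently close to $Y_N$, then at high gain (1) has a nonsynchronous periodic solution.*

*Proof.* Let $n=N-1$. Let $u$ be the square wave with $u=-1$ on $(0,H)$ and $u(t+H)=-u(t)$. Its antiperiodic responses under the two linear equations in (2) satisfy

$$
p(t)=-1+\frac{2e^{-t}}{1+e^{-H}}\quad(0\le t\le H),\qquad y(0)=\tau\tanh\frac H{2\tau}.
$$

Give hypercolumn 1 the output $u(t)$ and all others the output $u(t-\delta)$. Then

$$
\begin{aligned}
x_1(0)&=\tanh\frac H2+J\Big(1-\frac{2e^{\delta-H}}{1+e^{-H}}\Big)-\tau\tanh\frac H{2\tau},\\
x_2(\delta)-x_1(0)&=\frac{2\gamma(1-e^{-\delta})}{1+e^{-H}}\,\big(ne^{\delta-H}-1\big).
\end{aligned}\tag{4}
$$

For $\delta>0$, both expressions vanish exactly when

$$
H=\ln n+\delta,\qquad J=J(\delta):=\frac{\tau\tanh(H/2\tau)-\tanh(H/2)}{1-2/(n+e^{-\delta})}.
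$$

The numerator is positive and increasing in $\delta$, and the denominator is positive and decreasing. Differentiation gives $J'(\delta)>0$. Also $1+J(0)=Y_N$.

Next we check the signs. For $\delta=0$, the common function $x$ is a nonzero combination of $1,e^{-t},e^{-\alpha t}$ on $[0,H]$. It has at most two zeros counted with multiplicity, namely $0$ and $H$. By (3), $\dot x(0^+)<0$. Hence $x<0$ on $(0,H)$ and $\dot x(0^-)=-\dot x(H^-)<0$.

Lowering outputs only lowers the right side of (3). So near this switching state all $\dot x_i$ are negative, whatever the outputs are. For small $\delta>0$ we therefore obtain a relay solution with transversal crossings, and nearby relay solutions are unique over a period.

Work in the subspace where hypercolumns $2,\dots,N$ coincide, on the section $x_1=0$. Near our orbit, the half-period return map followed by the change of sign is smooth. It has the form

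$$
\Pi(z)=z^*(H,\delta)-e^{AH}\big(z-z^*(H,\delta)\big).
$$

Here $H$ and $\delta$ are the crossing times determined by $z$, $z^*$ is the initial state of the square-wave response, and $A$ is diagonal with entries $-1$ and $-\alpha$.

Suppose that $d\Pi\,v=v$ at the fixed point. Since $I+e^{AH}$ is invertible, $v=dz^*$. The induced variations $dH,d\delta$ therefore annihilate the differentials of (4). The second line gives $dH=d\delta$, and the first then gives $J'(\delta)\,d\delta=0$. Thus $v=0$, and the fixed point has index $\pm1$.

By compactness and uniqueness, the corresponding maps of (2) converge uniformly to $\Pi$ near this point. Brouwer degree gives a nearby fixed point for large $b$. ∎

### B. Switching between the two patterns

From now on, fix $\theta_0\in(0,1)$ and $\varepsilon\in(0,1)$.

**Assumption 1.** *$\theta\le\theta_0$ and $Y\ge Y_0$, where $Y_0$ is a sufficiently large constant depending only on $\theta_0$ and $\varepsilon$.*

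This assumption is in force in Sections III-B to III-D. Positive constants $c,C$ depend only on $\theta_0,\varepsilon$ and may change from line to line. A term $o(1)$ tends to zero as $Y\to\infty$, uniformly in everything else. For example, $\alpha=o(1)$ and $Ye^{-T}=o(1)$. Limits $b\to\infty$ are taken afterwards, with $N,\tau,\gamma$ fixed.

We take $\gamma<1/2$. Proposition 1 permits this in Proposition 3, and it is automatic in Proposition 4. Note that $J\le\gamma N\le Y$.

A solution is *entire* if it is defined and bounded on $\mathbb R$. Limit sets of (2) consist of entire solutions.

**Lemma 1.** *For (2) and for relay solutions, the set*

$$
\mathcal K=\{|p_i|\le1,\ |y_i|\le Y,\ |y_i-y_k|\le2\ \text{ for all }i,k\}
$$

*is forward invariant and contains every entire solution. On $\mathcal K$ we have $|x_i-x_k|\le4$. Entire solutions also satisfy*

$$
\sup_t|y_i-y_k|\le\sup_t|p_i-p_k|.\tag{5}
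$$

*Proof.* The bound on $p_i$ follows from $|u_i|\le1$. If $y_i>Y$, then $x_i<0$ and $\dot y_i\le-\alpha y_i$. Next,

$$
x_i-x_k=(1-\gamma)(p_i-p_k)-(y_i-y_k).
$$

So if $E=y_i-y_k>|p_i-p_k|$, then $u_i\le u_k$ and $\dot E\le-\alpha E$. These inequalities and their mirror images give forward invariance. They also show that an entire solution violating one of the bounds would be unbounded in backward time. ∎

Let $L=(2Y+14)/\nu$. An entire solution is *alternating* if every closed interval of length $3L$ contains a time with $\bar x\ge5$ and a time with $\bar x\le-5$. This property passes to locally uniform limits.

**Lemma 2.**

*(a) At high gain, every entire solution in the limit set of a recalling solution is alternating.*

*(b) An alternating relay solution consists of open* phases, *in which all $x_i$ are positive or all are negative, separated by closed* switches, *which may be single points. The signs of the phases alternate. Each switch lasts at most $14/\nu$, and $|y_i|\ge Y-9$ during it. Each phase lasts at least $T-C$.*

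*Proof.* Put $\zeta=\bar y-\bar p$. Direct calculation gives

$$
\bar x=J\bar p-\zeta,\qquad J\dot\zeta=\nu\zeta+(1-\alpha)\bar x.\tag{6}
$$

Consider a relay solution in $\mathcal K$ that starts with $\bar x\ge5$. While $\bar x>4$, all $u_i=1$ and $\dot{\bar y}\ge\nu$. So $\bar x$ reaches $4$ within time $2Y/\nu$. Its left derivative is nonpositive at that moment, so (3) gives $\bar y\ge J-4$ and $\zeta\ge J-5$.

From then on, (6) gives $\dot\zeta\ge\nu/2$ as long as $\bar x\ge-6$. Since $\zeta\le J+2$, the value $\bar x=-6$ is reached within a further time $14/\nu$. During this passage, $\bar x<5$ by (6), and $y_i\ge\zeta-3\ge Y-9$.

Define the phases as the maximal intervals of common strict sign that contain a time with $|\bar x|\ge5$. Each switch lies within a passage as above, or its mirror image. In a positive phase, $y_i$ travels from at most $-Y+9$ to at least $Y-9$ under $\dot y_i=1-\alpha y_i\ge\nu$. The full trip from $-Y$ to $Y$ takes time $T$. This proves (b).

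For (a), take an entire solution in the limit set with, say, $\bar u(0)\ge1/2$. Suppose that $|\bar x|\le5$ along it. Boundedness and (6) force $|\zeta|\le5/\nu$, so $|x_i|,|y_i|\le C$. By (3), all $\dot x_i\ge J/2-C>0$ while $\bar u\ge1/2$. Then $\bar u$ increases and the solution is unbounded, a contradiction. Hence the recalling solution has $|\bar x|>5$ at arbitrarily late times.

This solution eventually stays within $1/b$ of $\mathcal K$. For large $b$, the compactness principle and the first two paragraphs show that, on any solution staying this close to $\mathcal K$, a value $\pm\bar x\ge5$ is followed within time $L$ by a value $\pm\bar x\le-5$. This proves (a). ∎

We now describe a switch $[0,\sigma]$ from positive to negative outputs. The opposite case is symmetric. Put

$$
w_i=1-u_i,\qquad r_i=1-p_i,\qquad R=\gamma\sum_kr_k,\qquad R_i=R+(1-\gamma)r_i .
$$

These quantities are nonnegative, $\dot r_i=w_i-r_i$, and $x_i=Y-y_i-R_i$. Equation (3) becomes

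$$
\dot x_i=-(1-\alpha y_i)+R_i-\gamma\sum_{k\ne i}w_k\ \le\ -\nu+r_i-\gamma\sum_{k\ne i}\dot r_k .\tag{7}
$$

Let $F(\rho)$ be the time from $Y-\rho$ to $Y$ under $\dot y=1-\alpha y$. Let $G(\rho)$ be the time from $Y$ to $Y-\rho$ under $\dot y=-1-\alpha y$. On $[0,Y]$,

$$
\frac12\le G'=\frac1{1+\theta-\alpha\rho}\le1\le F'=\frac1{\nu+\alpha\rho}\le\frac1\nu .
$$

Moreover,

$$
\frac d{dt}\big[t+F(Y-y_i)\big]=\frac{w_i}{1-\alpha y_i},\qquad
\frac d{dt}\big[t-G(Y-y_i)\big]=\frac{1+u_i}{1+\alpha y_i}.\tag{8}
$$

Let $A_i$ be the constant value of the first bracket before the switch, and $A_i'$ that of the second bracket after it. Thus $A_i$ is the time at which $y_i$ would reach $Y$ if it did not switch. The time $T+A_i'$ plays the same role for the next switch. If $t_i$ and $t_i'$ are the first and last zeros of $x_i$ in the switch, then

$$
A_i=t_i+F(R_i(t_i)),\qquad A_i'=t_i'-G(R_i(t_i'))\ \ge\ t_i-G(R_i(t_i)).\tag{9}
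$$

The next lemma says that no hypercolumn switches back early.

**Lemma 3.** *Let a relay solution in $\mathcal K$ satisfy $\min_ix_i(0)=0$ and $r_i(0)\le Ce^{-T}$ for all $i$. Let $t_i$ be the first nonnegative zero of $x_i$. There is $\delta_1=\delta_*-o(1)$ such that $x_i<0$ on $(t_i,\delta_1)$ for every $i$, and*

$$
(2\gamma-R(0))e^{-t}\le\dot R\le2Y\quad\text{a.e. on }(0,\delta_1).\tag{10}
$$

*Proof.* We have $R_i(0)\le\rho:=CYe^{-T}=o(1)$. Choose $\delta_1=\delta_*-o(1)$ with $\chi(z)+\rho z<0$ on $(0,\delta_1]$. Let $t_*\in[0,\delta_1]$ be maximal such that every $x_k$ is negative on $(t_k,t_*)$. Before $t_*$,

$$
\dot r_k=-r_k(0)e^{-t}+2e^{t_k-t}\,\mathbf 1_{t>t_k}.\tag{11}
$$

If $t_i<t_*$, then (7) gives $\dot x_i\le\chi'(t-t_i)+\rho$ on $(t_i,t_*)$, so $x_i(t_*)<0$. These hypercolumns remain negative, with $\dot r_i\ge0$, slightly beyond $t_*$.

All other hypercolumns have $r_k(t_*)\le r_k(0)$ and $\dot r_k\ge-r_k$. By (7) and continuity, they satisfy $\dot x_k\le-\nu/2$ slightly beyond $t_*$. Maximality therefore forces $t_*=\delta_1$. Since some $t_k$ is zero, summing (11) gives (10). ∎

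### C. Synchronization of recalling solutions

**Proposition 3.** *Under Assumption 1, suppose that $\ln N\le T-\delta_*-\varepsilon$. Then, at high gain, every recalling solution of (1) synchronizes.*

*Proof.* Put $\lambda=\min(\gamma,1/Y)$. Since $\gamma\ge Je^{-T}$ and $T\ge2Y$,

$$
e^{-T}=o(1)\,\lambda.\tag{12}
$$

Steps 1–3 show that every alternating relay solution is synchronous. Step 4 returns to finite gain.

For a switch $[0,\sigma]$ of such a solution, let $\Delta=\max A_i-\min A_i$. Define $\Delta'$ in the same way from the $A_i'$. It is the value of $\Delta$ at the next switch. Let $\hat\Delta$ and $\hat\sigma$ be the suprema of $\Delta$ and $\sigma$ over all switches. Both are at most $C$.

Let $S\ge T-C$ be the length of the preceding phase. Then $r_i(0)\le2e^{-S}$, so Lemma 3 applies. Also $\min A_i=o(1)$, whence $A_i\le\Delta+o(1)$ for all $i$. Call the switch *short* if $\sigma<\delta_1$, and *long* otherwise. In a short switch, $t_i'=t_i$ for all $i$.

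*Step 1: a bound on the spread.* Some $x_k$ vanishes at $\sigma$, so $R(\sigma)\le9$. On the other hand, $R(\sigma)\ge e^{-\sigma}\gamma\sum_k\int_0^\sigma w_k$. Some hypercolumn $l$ therefore has $\int_0^\sigma w_l\le C/J=o(1)$. By (8),

$$
\sigma\le A_l+o(1)\le\Delta+o(1).\tag{13}
$$

Let $\hat P=\sup_{t,i,k}|p_i-p_k|$. These differences decay at rate one during phases, and $|u_i-u_k|\le2$ during switches. Hence

$$
\hat P\le Ce^{-T}\hat P+2(1-e^{-\hat\sigma}).\tag{14}
$$

Since $A_i'=\sigma-G(Y-y_i(\sigma))$, inequality (5) gives $\Delta'\le\hat P/(1+\theta-9\alpha)$. With (13) and (14), this yields $\chi(\hat\Delta)\le o(1)$, so

$$
\hat\Delta\le\delta_*+o(1).\tag{15}
$$

In a long switch, both $\sigma$ and $\Delta$ are therefore $\delta_*+o(1)$. We claim that also

$$
R_i(t_i)=o(1)\quad\text{for all }i\text{ in a long switch}.\tag{16}
$$

Lemma 3 and the choice of $l$ give $t_l\ge\delta_1-o(1)$. If $t_i\ge t_l$, then $R_i(t_i)\le A_i-t_i=o(1)$. If $t_i<t_l$, then $\dot R\ge-R$ gives $R(t_i)\le e^\sigma R(t_l)=o(1)$, while $r_i(t_i)\le r_i(0)$. This proves (16).

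*Step 2: the length of a phase.* In every switch,

$$
\sigma+R_i(t_i)\le\Delta+o(1)\quad\text{for all }i.
$$

For a long switch, use (13) and (16). For a short one, (10) gives $R_i(t_i)\le R(\sigma)+o(1)$, and a hypercolumn with $t_k=\sigma$ has $\sigma+R(\sigma)\le A_k$.

By (9), it follows that $A_i'\ge\sigma-\Delta-o(1)$. The next switch begins at $T+\min A_i'-o(1)$. So every phase lasts at least $T-\delta_*-o(1)\ge\ln N+\varepsilon/2$. Consequently, at every switch,

$$
R(0)\le2\gamma Ne^{-S}\le2\gamma e^{-\varepsilon/2}.\tag{17}
$$

*Step 3: contraction of the spread.* We prove that every switch satisfies

$$
\Delta'\le(1-c\lambda)\Delta+Ce^{-T}\hat\sigma,\qquad \sigma\le2\Delta+Ce^{-T}\hat\sigma.\tag{18}
$$

For a pair $i,k$, write $h=t_k-t_i$ and $Q=R(t_k)-R(t_i)$. We have $r_i(t_i)=r_i(0)e^{-t_i}$ and $|r_k(0)-r_i(0)|\le e^{-S}\hat P$. Also $\hat P\le3\hat\sigma$ by (14). Hence

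$$
|R_k(t_k)-R_i(t_i)-Q|\le Ce^{-T}\hat\sigma.\tag{19}
$$

Suppose first that the switch is short, and order the pair so that $h\ge0$. By (10) and (17), $c\gamma h\le Q\le2Yh$. Equations (9) and (19), with $0<G'\le1\le F'\le C$, give

$$
h+Q\le\Delta+Ce^{-T}\hat\sigma,\qquad |A_k'-A_i'|\le\max(h,Q)+Ce^{-T}\hat\sigma .
$$

Since $\max(h,Q)\le(1-c\lambda)(h+Q)$, this proves (18).

Now suppose that the switch is long. It suffices to show $\Delta'\le\Delta-c\gamma$. Choose $i,k$ with $\Delta'=A_k'-A_i'$. By (9) and (16), $A_i'\ge t_i-o(1)$.

If $t_k'>t_k$, then $\dot x_k\le-\nu+R_k$ forces $R_k\ge\nu$ somewhere between these two zeros. Since $\dot R_k\ge-R_k$, we get $R_k(t_k')\ge c$. Thus $A_k'\le\sigma-c$ and $\Delta'\le\Delta-c$.

If $t_k'=t_k$, then $\Delta'\le h+o(1)$, so we may assume $h\ge\delta_*/2$. Put $\tilde r_j(t)=\int_0^te^{z-t}w_j(z)\,dz$. If $t_j>t_i$, then $\tilde r_j(t_i)=0\le\tilde r_j(t_k)$. If $t_j\le t_i$, Lemma 3 gives

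$$
\tilde r_j(t_k)-\tilde r_j(t_i)\ge2(e^{-t_i}-e^{-t_k})-2(\sigma-\delta_1)>0 .
$$

The second case includes $j=i$, and $\sigma-\delta_1=o(1)$. Summing over $j$ and using (17),

$$
Q\ge(2\gamma-R(0))(e^{-t_i}-e^{-t_k})-o(1)\gamma\ge c\gamma .
$$

By (12) and (19), $R_k(t_k)-R_i(t_i)\ge c\gamma$. Now (9) gives $\Delta'\le h$ and $\Delta\ge h+c\gamma$. This completes the proof of (18).

Taking suprema in (18) gives $\hat\sigma\le3\hat\Delta$ and $\hat\Delta\le(1-c\lambda+Ce^{-T})\hat\Delta$. By (12), $\hat\Delta=\hat\sigma=0$. The solution is synchronous by (14) and (5).

*Step 4: finite gain.* Suppose that the proposition fails along $b_n\to\infty$. By Lemma 2, each of these systems has a nonsynchronous alternating solution. After passing to a subsequence, a fixed pair $i,k$ has

$$
M_n=\sup_t\max(|p_k-p_i|,|y_k-y_i|)>0 .
$$

Let $P,E,U,D$ be the differences $p_k-p_i$, $y_k-y_i$, $u_k-u_i$, $x_k-x_i$, each divided by $M_n$. Shift time so that $\max(|P(0)|,|E(0)|)\ge1/2$. We have

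$$
\dot P=U-P,\qquad \dot E=U-\alpha E,\qquad D=(1-\gamma)P-E,\qquad UD\ge0 .
$$

Along a further subsequence, the solutions converge to an alternating relay solution. By Steps 1–3 it is synchronous, and its switches are single points. By (9), its phases have length $S=T-O(Ye^{-T})$. Hence

$$
e^{-\alpha S}\le\frac{\nu}{2-\nu}(1+Ce^{-T}),\qquad R_i\le2Ye^{-S}\le2\gamma e^{-\varepsilon}\ \text{ at each downward switch}.\tag{20}
$$

On compact sets avoiding the switches, $U\to0$ uniformly, because the slope of $\tanh(b_nx)$ between $x_i$ and $x_k$ tends to zero. We may thus assume that $(P,E)$ converges there to a bounded solution of $\dot P=-P$, $\dot E=-\alpha E$.

We compute the jumps of this limit. Consider a downward switch, the other case being symmetric. Integrate over a small interval around it, let $n\to\infty$, and then shrink the interval. Both $P$ and $E$ jump by $a=\lim\int U$, so $D^+=D^--\gamma a$. Since $\frac d{dt}|D|=-\gamma|U|+O(1)$, we obtain

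$$
\gamma\lim\int|U|=|D^-|-|D^+|\le\gamma|a| .
$$

Hence $\lim\int|U|=|a|$.

Now define

$$
\Psi=\frac1{M_n}\int_{x_i}^{x_k}\big(1-\tanh(b_nx)\big)\,dx,\qquad V=1-\alpha y_i-R_i+\gamma\sum_{j\ne i,k}w_j .
$$

By (7), $\dot x_i=-V-\gamma w_k$ and $\dot x_k=-V-\gamma w_i+O(M_n)$. The terms $\gamma w_iw_k$ cancel in $\dot\Psi$, leaving $\dot\Psi=VU+O(1)$.

In the limit, $\Psi$ passes from $0$ to $2D^+$. By (20), the limiting range of $V+2\gamma$ lies in $[\nu+c\gamma,\,2Y]$. Because $\lim\int|U|=|a|$, it follows that $2D^+=va$ for some $v$ with $v+2\gamma$ in this range. Therefore

$$
a=\mu D^-,\qquad \frac1Y\le\mu\le\frac2{\nu+c\gamma}.
$$

Thus $E^+=(1-\mu)E^-+\mu(1-\gamma)P^-$. Treating $\mu\le1$ and $\mu>1$ separately, (20) and (12) give $|1-\mu|e^{-\alpha S}\le1-c\lambda$. The suprema $P_*,E_*$ of $|P^-|,|E^-|$ over all switches therefore satisfy

$$
P_*\le Ce^{-T}(P_*+E_*),\qquad E_*\le(1-c\lambda)E_*+CP_* .
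$$

By (12), both vanish. So the limit is zero and every jump $a$ is zero. Since $\lim\int|U|=|a|$, the functions $P,E$ also tend to zero at the switching times. This contradicts the normalization at time $0$. ∎

### D. A hypercolumn that never rejoins

**Proposition 4.** *Under Assumption 1, suppose that $\ln N\ge T-\delta_*+\varepsilon$. Then, at high gain, there is a nonempty open set of initial states of (1) whose solutions are recalling and satisfy*

$$
\limsup_{t\to\infty}|e_1-e_k|\ge\frac{\delta_*g_a}{2\tau}\qquad\text{for all }k\ge2 .
$$

*Proof.* Put $n=N-1$. The hypothesis gives $\gamma\le CYe^{-T}=o(1)$. We first work in the subspace where hypercolumns $2,\dots,N$ coincide. There,

$$
R_1=r_1+\gamma nr_2,\qquad R_2=(Y-\gamma)r_2+\gamma r_1 .
$$

Let $\eta=\min(\varepsilon,\delta_*(\theta_0))/10$ and $T_1=G(Y)\ge Y/2$. Note that $F(Y)=T-T_1$. On the section $y_2=0$, define the *lead* $\ell$ as the time from $0$ to $y_1$ under $\dot y=1-\alpha y$. Let $B\subset\mathcal K$ be the box

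$$
\delta_*-2\eta\le\ell\le\delta_*+\eta,\qquad \tfrac14\le r_1e^{T_1}\le3,\qquad 2e^{-\eta}\le r_2e^{T_1}\le2e^{\eta}.
$$

Steps 1 and 2 show that every relay solution in this subspace that starts in $B$ returns to the section in the interior of $-B$.

*Step 1: one switch.* Initially all $x_i>0$, and $R_i=o(1)$ while this lasts. Since $y_1-y_2\ge\nu\ell$, hypercolumn 1 reaches zero first. This takes time $T-T_1-\ell-o(1)$. Call that moment $0$. Then $A_2-A_1=\ell$, $r_i(0)\le Ce^{-T}$, and

$$
nr_2(0)\ge2ne^{\ell-\eta-T-o(1)}\ge2e^{\varepsilon/2}.\tag{21}
$$

Until $t_2$ we have $R_2\le Yr_2(0)+2\gamma=o(1)$. So $t_2=\ell+o(1)$ by (9), and $x_2$ crosses zero downward by (7). While $x_2<0$ and $y_2\ge0$, equation (3) gives $\dot x_i\le-x_i-J+3$ for $i=1,2$. Hence $x_2$ stays negative until $y_2=0$. Since $x_1(t_2)\le4$, so does $x_1$ from time $t_2+o(1)$ on.

The switch thus has $t_2'=t_2$ and length $\sigma=t_2+o(1)\le1.7+o(1)$. The section is reached at time $t_2+T_1-o(1)$. At that time,

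$$
(1+p_2)e^{T_1}=2+o(1),\qquad 2e^{-\sigma}-o(1)\le(1+p_1)e^{T_1}\le2+o(1).
$$

After the change of sign, the conditions on $r_1$ and $r_2$ hold strictly.

*Step 2: the new lead.* The new lead is $\ell'=A_2'-A_1'$. On $[0,\sigma]$ we have $p_2-p_1\le r_1\le M$, where $M=2(1-e^{-\sigma})+o(1)$. The difference $y_2-y_1$ starts negative and decreases whenever it exceeds $M$. Therefore

$$
\ell'\le\frac{M}{1+\theta}+o(1)\le\delta_*+\eta-\frac{\chi(\delta_*+\eta)}{1+\theta}+o(1)<\delta_*+\eta .
$$

For the lower bound, suppose first that $\sigma\ge\delta_1$. Lemma 3 and (8) give $A_1'\le2(\sigma-\delta_1)$. Since $A_2'=\ell+o(1)$,

$$
\ell'\ge2\delta_*-\ell-o(1)>\delta_*-2\eta .
$$

Suppose instead that $\sigma<\delta_1$. Then $t_1'=0$, and

$$
R_1(0)\ge\gamma\,nr_2(0),\qquad R_2(t_2)\le\gamma\big[(1+o(1))\,nr_2(0)e^{-t_2}+2(1-e^{-t_2})+o(1)\big].
$$

By (21) and $t_2\ge c$, we get $R_2(t_2)<R_1(0)$. Equation (9) now gives $\ell<t_2<\ell'$. So again $\ell'>\delta_*-2\eta$.

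*Step 3: finite gain and the full state space.* Let $\Pi_b$ be the return map of (2) to the section $\sum_{k\ge2}y_k=0$, followed by the change of sign. The relay solutions above leave and reach this section transversally, with all $x_i\neq0$. By compactness, for large $b$ the map $\Pi_b$ is smooth near $B$ and sends $B$ into its relative interior.

Let $\xi=(P_k,E_k)_{k\ge2}$ be the deviations of $(p_k,y_k)$ from their average over $k\ge2$. The map preserves $\xi=0$. There, the derivative of its $\xi$-component acts on each $(P_k,E_k)$ through

$$
\dot P=qD-P,\qquad \dot E=qD-\alpha E,\qquad D=(1-\gamma)P-E,\qquad q=b\operatorname{sech}^2(bx_2).
$$

The variation of the return time contributes nothing, because the flow is tangent to $\xi=0$.

Take any sequence of orbits from $B$, with $b\to\infty$, that converges to a relay solution. Away from $t_2$, $q\to0$ uniformly. On a small interval around $t_2$, equation (7) gives $-\dot x_2\ge\nu/2+(J-\gamma)w_2$. Since $\dot w_2=-q\dot x_2$, on that interval

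$$
\int q\,dt\le\int_0^2\frac{dw}{\nu/2+(J-\gamma)w}\le1 .
$$

Along a subsequence, this integral tends to some $\Lambda\in[0,1]$. The limiting linear evolution consists of free decay, a jump

$$
(P,E)\mapsto(P+\mu D,\ E+\mu D),\qquad \mu=(1-e^{-\gamma\Lambda})/\gamma\in[0,1],
$$

and free decay for a time at least $T_1/2$. If $\max(|P|,|E|)\le1$ before the jump, then $|E|\le1$ and $|P|\le3$ after it. The limiting map therefore has maximum norm at most $\max(e^{-\alpha T_1/2},3e^{-T_1/2})<1$. So for large $b$ the transverse derivative is a contraction, uniformly on $B$.

Fix such a $b$. For small $\rho>0$, the map $\Pi_b$ sends $B\times\{\|\xi\|_\infty\le\rho\}$ into its interior. The orbits through this interior fill an open set, and they visit the box or its mirror image infinitely often. At these visits $|\bar u|>1/2$ and $|y_1-y_k|\ge\delta_*/2$. Since $e_i=\alpha g_ay_i$, the proposition follows. ∎

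Propositions 3 and 4 together locate the threshold in the original parameters.

**Corollary 1.** *Let $\beta_*=\delta_*(0)-2=-0.406\ldots$ For every $\varepsilon\in(0,1)$ there is $N_0$ with the following property. Let $N\ge N_0$, $\tau\ge(\ln N)^2$ and*

$$
\omega=\frac{g_a}{\tau-1}\cdot\frac{\ln N+\beta}{2(N-1)} .
$$

1. *If $\beta\ge\beta_*+\varepsilon$ and $(N-1)\omega\le g_a/2$, then at high gain every recalling solution synchronizes.*
2. *If $-\frac12\ln N\le\beta\le\beta_*-\varepsilon$, then at high gain a nonempty open set of initial states gives recalling solutions that do not synchronize.*

*Proof.* We have $2Y=\ln N+\beta+2$. For large $N$, Assumption 1 holds in both cases with $\theta_0=3/4$. In the first case,

$$
T-\delta_*\ge2Y-\delta_*(0)\ge\ln N+\varepsilon,
$$

so Proposition 3 applies. In the second case, $Y=O(\ln N)$ and $\theta=O(1/\ln N)$. Hence $T=2Y+O(Y\theta^2)=2Y+o(1)$ and $\delta_*=\delta_*(0)+o(1)$. Proposition 4 applies with $\varepsilon/2$. ∎

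**Example 1.** The simulation in [1] uses $N=12$ and $\tau=54$, for which the window of [1] is $1/54<\omega/g_a<1/53$. Proposition 1 gives synchronization whenever $\omega/g_a>1/107$. In Proposition 2, $Y_N\approx1.4385$, so nonsynchronous periodic solutions exist at high gain for $\omega/g_a$ just above $(Y_N-1)/583\approx7.52\times10^{-4}$. These numbers are evaluations of the formulas above. We do not claim that the value $g_a=97$ used in [1] is large enough.

## IV. Conclusions

At high gain and under Assumption 1, a recall of duration $T$ is guaranteed to synchronize about $e^{T-\delta_*}$ hypercolumns and no more. For large $N$ and $\tau\ge(\ln N)^2$, the corresponding coupling is asymptotic to $(g_a/\tau)\ln N/(2N)$. Just below it, even almost global synchronization fails, so no sufficient lower bound on $\omega/g_a$ that is independent of the gain can be smaller.

Our proofs give no explicit value for the required gain. They also leave open, below the range of Proposition 1, the behavior of solutions that stop recalling and the regime in which $(N-1)\omega$ approaches or exceeds $g_a$.
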